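# What Does Biased Guidance Cost? Sharp Sample-Complexity Exponents for Guided Multi-Turn RL

Claude

*Autonomous unpublished manuscript*

## Abstract

External guidance helps reinforcement learning with verifiable rewards, and its bias is usually analysed as the source of an error floor. We show that in multi-turn tasks the bias sets the *exponent* of the learning curve. Suppose a policy class of log-size $d$ contains a correct policy, and guidance can finish an episode from any point within total variation $\delta<1$ of that policy. Then reaching error $\varepsilon$ takes $\widetilde\Theta(d\varepsilon^{-1-\theta})$ episodes in the worst case, of which $\widetilde\Theta(d\varepsilon^{-\theta})$ must be guided. If the environment is known and the guidance is a policy acting in it, then $\theta=\delta/(1-\delta)$. If either condition is dropped, $\theta$ is the strictly larger solution of $\theta^{1/(1-\theta)}=\delta$. The upper bounds do not depend on the horizon and need neither guidance probabilities nor a reward model. If the target policy itself has error $\eta$, the best error attainable with a polynomial budget is $\eta^{1-\delta\pm o(1)}$.

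## 1 Introduction

A model that never solves a task learns little from a verifier. Methods such as LUFFY (Yan et al., 2025) and ExPO (Zhou et al., 2025) therefore add rollouts produced with outside help. Torres et al. (2026) describe such methods by a guidance operator and a total-variation parameter. They study the resulting gradient bias and name agentic RL as a next step.

Their motivating questions concern learning: when guidance helps, what its bias costs, and how much of it to use. The bias of one gradient estimate does not settle these questions, since a learner can use guidance to explore and the verifier to correct it. We give minimax answers in the agentic setting, where the environment replies between actions. We measure bias from the target policy, because guidance that is merely close to the current policy need not carry any information.

The answer depends on the interaction. Take guidance with bias $1/2$. Up to logarithms, a single-turn task needs at most $d/\varepsilon$ episodes. A multi-turn task needs $d/\varepsilon^2$ when the environment is known and the guidance is a policy. It needs $d/\varepsilon^3$ when the environment is unknown. The reason is that an episode may be prolonged repeatedly, and each prolongation exposes the learner to the bias again.

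**Contributions.**

- We give horizon-free learners for arbitrary guidance of any bias $\delta<1$ (Theorem 1).
- We prove matching lower bounds on total and guided episodes (Theorem 2). These determine both exponents and the optimal guided fraction (Corollary 1).
- We determine the exponent of the error floor for an imperfect target (Theorem 3).

**Organization.** Section 2 discusses earlier work. Section 3 defines the model and the learner. Section 4 contains the results and proofs, and Section 5 concludes.

## 2 Related Work

**Guidance for RL reasoners.** Agrawal et al. (2026) correct guided rollouts by reweighting, and Xia et al. (2026) study when hinted success transfers to unhinted prompts. Ji et al. (2026) study the distribution shift caused by guiding an agent. We ask what the best possible learner can achieve. Our protocol, in which the learner starts an episode and a teacher finishes it, follows Ross and Bagnell (2014).

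**Exact and imperfect teachers.** With exact demonstrations from a correct policy in the class, $O(d/\varepsilon)$ episodes suffice at every horizon (Foster et al., 2024). For single-turn tasks, Joshi et al. (2025) learn from arbitrary correct demonstrations given a finite reward class. Rajaraman et al. (2026) use a verifier to reduce calls to an exact teacher. We borrow weighted voting over supports from the former and selective teacher calls from the latter.

Sriraman et al. (2026) and Lee et al. (2026) study interactive imitation under per-step noise. For stochastic targets they assume a known noise law, and the noise level changes a prefactor of the rate. Our model is incomparable with theirs: the distortion is arbitrary and unknown, but bounded over whole continuations. Guarantees for misspecified imitation without a verifier retain an approximation error (Rohatgi et al., 2025; Liu et al., 2026). We know of no earlier result in which a teacher's total-variation bias determines the minimax exponent.

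**Theoretical tools.** Lemma 1 is a controlled analogue of the self-improvement in the John–Nirenberg inequality (John and Nirenberg, 1961). Our first exponent parallels the sharp reverse Hölder exponent for $A_1$ weights (Bojarski et al., 1992). We also use exponential weights (Cesa-Bianchi and Lugosi, 2006), Scheffé-type tests (Devroye and Lugosi, 2001), and the sequence form of a game (von Stengel, 1996). Passing from a known to an unknown model by a minimax argument is in the spirit of Lattimore and György (2021). The only substantial theorem used without proof is von Neumann's: max and min commute for a bilinear function on a product of polytopes.

## 3 Guided Multi-Turn RL

### 3.1 Problem Formulation

An episode begins with a question $q$. Actions $a_t$ then alternate with environment messages $z_t$, forming a history $h=(q,a_1,z_1,\dots,a_t,z_t)$. All sets and the horizon are finite. A terminal history is a *rollout* $o$, and it has reward $R(o)\in\{0,1\}$.

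An environment $P$ specifies the law of $q$ and the kernels $P(z\mid h,a)$. Policies may be randomised and history-dependent, so mixtures of policies count as policies. We write

$$P_\pi(h)=e_P(h)L_\pi(h),$$

where $e_P$ is the product of the environment's probabilities and $L_\pi$ is the product of the action probabilities. The product over the actions after $h$ is $L_\pi(\cdot\mid h)$. A policy is *alive* at $h$ if $L_\pi(h)>0$. Its error is $\operatorname{err}(\pi)=P_\pi(R=0)$.

### 3.2 The Guidance Operator

**Definition 1 (Guidance).** A guidance operator assigns to each nonterminal history $h$ a distribution $\mu_h$ on rollouts extending $h$. It is *causal* if each $\mu_h$ equals $P_\sigma(\cdot\mid h)$ for some policy $\sigma$, which may depend on $h$.

Adding a hint to the context and continuing is causal, provided the hint does not anticipate the environment's randomness. Selecting a continuation with hindsight need not be causal.

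The learner runs $n$ episodes on independent questions. In each episode it may hand over at a history $h$ and receive a sample from $\mu_h$. Such an episode is *guided*. The learner sees every rollout and its reward, and finally outputs a policy that acts without guidance.

**Definition 2 (Exponents).** For $\delta\in(0,1)$, define $\theta_0$ and $\theta_1$ by

$$\theta_0=\frac{\delta}{1-\delta},\qquad\qquad \int_\delta^1t^{-\theta_1}\,dt=1.$$

The integral increases from $1-\delta$ to infinity with the exponent, so $\theta_1$ is unique. Equivalently $\theta_1^{1/(1-\theta_1)}=\delta$, with $\theta_1=1$ at $\delta=1/e$.

The density $t^{-\theta_1}$ on $[\delta,1]$ stochastically dominates the uniform density on $[0,1]$. Integrating $t^{\theta_1}$ against both gives $1-\delta>1/(1+\theta_1)$, so $\theta_1>\theta_0$.

### 3.3 The Learner

The learner keeps positive weights $w$ on a finite class $\Pi$ that contains the target $\pi^\star$. We write $\mathbb E_w$ for the average over $\pi\sim w$. Fix parameters $\xi,\tau\in(0,1)$ and $B\ge1$.

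A *scored tree* is a finite rooted tree of decision nodes, chance nodes and leaves, with a score $F\in[0,1]$ at each node. The score is $1$ at the root, never increases along an edge, and is unchanged along edges leaving a chance node. A *strategy* chooses a child at each decision node, possibly at random.

**Definition 3 (Tracker).** A tracker for $w$ is a scored tree that describes one episode.

- Decision nodes sit at nonterminal histories, and leaves sit at rollouts.
- Chance nodes draw the question and the messages from $P$, and may also draw the learner's actions.
- Each decision node or leaf $x$ with $F(x)\ge\tau$ carries a vector $\rho(x)\in[0,B]^\Pi$ that vanishes on policies that are not alive. It satisfies $S(x):=\mathbb E_w\rho_\pi(x)\ge F(x)$. We set $p_x(\pi)=w(\pi)\rho_\pi(x)/S(x)$.

Only the question and message probabilities may depend on $P$.

The basic example is the *support tracker*. Its decisions are the actions themselves, $\rho_\pi$ indicates that $\pi$ is alive, $F=S$, and $B=1$.

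A *test* at $x$ is a way of finishing the episode that produces numbers $X_\pi$ for $\pi\in\operatorname{supp}p_x$, such that

$$|X_\pi|\le2/\xi,\qquad \mathbb EX_{\pi^\star}\le0\ \text{ if }\pi^\star\in\operatorname{supp}p_x.$$

A *plan* is a random choice of a strategy and a stopping rule. The rule may interrupt the strategy at a decision node of score at least $\tau$ and run a test there. Guidance is used only within tests. An episode yields a loss vector $\ell$ and a payoff $U$:

| Outcome | Loss $\ell_\pi$ | Payoff $U$ |
|---|---|---|
| Test at $x$ | $\rho_\pi(x)X_\pi/\xi$ | $S(x)\,(\mathbb E_{p_x}X_\pi/\xi-1)$ |
| No test, leaf $x$ with $F(x)\ge\tau$ | $2\rho_\pi(x)\mathbf 1[R=0]$ | $\tau$ |
| Otherwise | $0$ | $0$ |

The loss is zero wherever $\rho_\pi=0$. Starting from uniform weights, the learner runs a plan in each episode and updates

$$w(\pi)\ \propto\ w(\pi)e^{-\kappa\ell_\pi},\qquad \kappa=\frac{\xi^4}{4B}.$$

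It outputs the strategy of a uniformly chosen episode's plan, with interruptions ignored. The plans are constructed in Section 4.

### 3.4 Notation Table

| Symbol | Meaning |
|---|---|
| $d,\ \delta$ | Bounds on the log-size of $\Pi$ and on the bias |
| $n,\ m$ | Number of episodes, expected number of guided episodes |
| $\varepsilon,\ \Lambda$ | Desired error, $\Lambda=\log(1/\varepsilon)$ |
| $\theta,\ \vartheta$ | Critical exponent, working exponent |
| $\xi,\ \tau$ | Testing margin, score threshold |

Constants $c,C$ depend only on $\delta$, and also on $\vartheta$ in Theorem 3(a). Throughout, $\varepsilon$ is below a sufficiently small constant of the same kind.

## 4 Theoretical Analysis

### 4.1 Assumptions

**Assumption 1 (Policy class).** The learner knows a class $\Pi\ni\pi^\star$ with $\log|\Pi|\le d$, where $d\ge1$.

**Assumption 2 (Bounded bias).** For a known $\delta\in(0,1)$ and every nonterminal $h$ with $P_{\pi^\star}(h)>0$,

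$$D_{\rm TV}\big(\mu_h,\ P_{\pi^\star}(\cdot\mid h)\big)\le\delta.$$

Assumption 2 treats each partial episode as a question on which guidance can be requested. A bound at the initial question alone would allow guidance to be useless on an environment branch of probability $\delta$.

In the **causal case**, $P$ is known and the guidance is causal. In the **general case**, neither condition is assumed. In both cases the reward and the guidance are unknown.

### 4.2 A Dichotomy and a Test

Fix $\vartheta>0$. For a strategy started at a node $x$ of a scored tree, let $Y=F(\text{leaf})/F(x)$. Call a decision node $x$ *hard* if $F(x)\ge\tau$ and every strategy from $x$ satisfies

$$\mathbb E\,\psi(Y)\ \ge\ \int_0^1\psi(t^\vartheta)\,dt-\xi\quad\text{for all nonincreasing }\psi:[0,1]\to[0,1].\tag{1}$$

The next lemma says that one can almost always either preserve the score or reach a node where every strategy loses it at a definite rate.

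**Lemma 1 (Dichotomy).** In any scored tree, some deterministic strategy reaches a hard node or a leaf of score at least $\tau$ with probability at least $1-\tau^{1/\vartheta}/\xi$.

*Proof.* Put $r=1/\vartheta$ and define $W$ by backward induction. Set $W=1$ at nodes of score below $\tau$. Among the remaining nodes, set $W=0$ at leaves and hard nodes, take the minimum over children at other decision nodes, and take the average at chance nodes. The strategy that chooses minimising children misses the stated goal with probability $W(\text{root})$. It therefore suffices to show

$$A:=\max_{x:\,F(x)\ge\tau}W(x)F(x)^r\ \le\ \tau^r/\xi.$$

Suppose this fails. A chance node has a child with the same score and at least the same $W$. So the maximum is attained at a decision node $x$, and $x$ is not hard because $W(x)>0$.

Fix any strategy from $x$ and any $y\in(0,1]$ with $yF(x)\ge\tau$. Follow the strategy, but freeze at the current decision node if it selects a child of score below $yF(x)$. Chance moves preserve the score, so every visited node has score at least $yF(x)$.

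At each visited decision node, $W$ is at most its value at any child. Hence $W$ is a submartingale along the frozen process. Its final value is $0$ at a leaf and at most $A/(yF(x))^r$ at a frozen node. Freezing implies $Y<y$, so

$$\frac{A}{F(x)^r}=W(x)\le\Pr(Y<y)\,\frac{A}{y^rF(x)^r}.$$

Thus $\Pr(Y<y)\ge y^r$. If instead $yF(x)<\tau$, then $y^r<\tau^r/F(x)^r\le\tau^r/A<\xi$.

In both cases $\Pr(Y<y)\ge y^r-\xi$. Now $y^r$ is the distribution function of $t^\vartheta$ for uniform $t$. Integrating over the level sets of $\psi$ gives (1). So $x$ is hard, a contradiction. ∎

We next build a test that needs only samples. Let $x$ sit at history $h$, and put $p=p_x$. Suppose that $\varphi(o)\in[0,1]$ and $u\ge0$ satisfy

$$\varphi(o)\;p\{\pi:L_\pi(o\mid h)>0\}\le u\quad\text{for every rollout $o$ extending }h.\tag{2}$$

For $\pi\in\operatorname{supp}p$, with the convention $0/0=0$, define

$$Z_\pi(o)=\frac{L_\pi(o\mid h)}{\mathbb E_{\pi'\sim p}L_{\pi'}(o\mid h)},\qquad
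f_\pi(o)=\begin{cases}0&Z_\pi(o)=0,\\ \varphi(o)&0<Z_\pi(o)\le1/\xi,\\ 1&Z_\pi(o)>1/\xi,\end{cases}$$

and let $v(x)=\mathbb E_{\pi\sim p}\,\mathbb E_{o\sim P_\pi(\cdot\mid h)}f_\pi(o)$.

**Lemma 2 (Test).** There is a test at $x$, using no knowledge of $P$ or $\mu$, with

$$\mathbb E\,\mathbb E_pX_\pi\ge v(x)-u-\xi-\delta.$$

*Proof.* Flip a fair coin. On heads, hand over and set $X_\pi=1-\delta-2f_\pi(o)$. On tails, finish the episode with a policy drawn from $p$ and set $X_\pi=1-\delta-2Z_\pi(o)(1-f_\pi(o))$.

Since $Z_\pi(1-f_\pi)\le1/\xi$, we have $|X_\pi|\le2/\xi$. Environment factors cancel in likelihood ratios, so $Z_\pi$ is the density of $P_\pi(\cdot\mid h)$ with respect to the law used on tails. Therefore

$$\mathbb EX_\pi=\mathbb E_{P_\pi(\cdot\mid h)}f_\pi-\mathbb E_{\mu_h}f_\pi-\delta.$$

If $h$ has been reached and $\pi^\star\in\operatorname{supp}p$, then $P_{\pi^\star}(h)>0$. Assumption 2 then gives $\mathbb EX_{\pi^\star}\le0$.

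For each fixed $o$, Markov's inequality gives $p\{Z_\pi(o)>1/\xi\}\le\xi$. Together with (2), this yields $\mathbb E_pf_\pi(o)\le u+\xi$. Averaging the display over $p$ proves the claim. ∎

**Lemma 3 (Payoff implies learning).** Suppose that for every $w$ the learner's plan satisfies $\mathbb EU\ge\tau(1-\zeta)$ and

$$\mathbb E\big[\rho_{\pi^\star}(\text{leaf})\,\mathbf 1\{\text{no test},\ F(\text{leaf})\ge\tau,\ R=0\}\big]\le\eta.\tag{3}$$

Then the expected error of the output and the expected fraction of guided episodes are both at most

$$\zeta+\frac{2\eta}{\tau}+\frac{4Bd}{\xi^4\tau n}.$$

*Proof.* In every outcome $|\kappa\ell_\pi|\le1$, and $\kappa\ell_\pi^2\le\rho_\pi$ whenever the loss is nonzero. Put $G=\mathbb E_w(\ell_\pi-\kappa\ell_\pi^2)$. After a test, $G\ge U$. At a failed leaf of score at least $\tau$, we have $G\ge S\ge\tau=U$. In all cases, therefore,

$$G\ge U-\tau\,\mathbf 1\{\text{no test and }R=1\}.$$

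Let $b_t$ be the probability that episode $t$ contains a test or fails. Then $\mathbb EG_t\ge\tau(b_t-\zeta)$.

Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, episode $t$ multiplies the total unnormalised weight by at most $e^{-\kappa G_t}$. Comparing the final total with the weight of $\pi^\star$ gives

$$\sum_tG_t\le d/\kappa+\sum_t\ell_{t,\pi^\star}.$$

By (3) and the definition of a test, $\mathbb E\ell_{t,\pi^\star}\le2\eta$. So the average of the $b_t$ obeys the stated bound. This average bounds the guided fraction. It also bounds the output's error, because a strategy run without interruptions can fail only if its plan would have tested or failed. ∎

Which nodes are hard depends on $P$. The next lemma shows that the learner does not need to recognise them.

**Lemma 4 (One plan for all environments).** Equip a tracker with the tests of Lemma 2, with $\varphi$ and $u$ independent of $P$. Suppose that, in every environment, every hard node satisfies

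$$v(x)\ge u+\delta+3\xi.\tag{4}$$

Then a single plan has $\mathbb EU\ge\tau(1-\tau^{1/\vartheta}/\xi)$ for every environment and every guidance operator.

*Proof.* Replace the payoff of a test at $x$ by

$$\overline U=S(x)\big(v(x)-u-\delta-2\xi\big)/\xi,$$

and keep the other payoffs. Lemma 2 gives $\mathbb EU\ge\mathbb E\overline U$, and $\overline U$ does not involve the guidance. At a hard node, (4) gives $\overline U\ge S(x)\ge\tau$. So for each fixed $P$, the strategy of Lemma 1, interrupted at the first hard node, attains the required value of $\mathbb E\overline U$.

The vectors $e_P$ form the polytope

$$\Big\{e\ge0:\ \sum_qe(q)=1,\quad \sum_ze(haz)=e(h)\ \text{for all }h,a\Big\}.$$

For a deterministic plan, $\mathbb E\overline U$ is linear in $e_P$. Indeed, a node at history $h$ is reached with probability $e_P(h)$ times a factor independent of $P$, and

$$e_P(h)\,v(x)=\sum_{o\text{ extending }h}e_P(o)\,\mathbb E_{p_x}\big[L_\pi(o\mid h)f_\pi(o)\big].$$

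There are finitely many deterministic plans. By the minimax theorem, one mixture of them attains the required value for all $P$. ∎

### 4.3 Main Theorems

**Theorem 1 (Upper bound).** Suppose Assumptions 1 and 2 hold and $\operatorname{err}(\pi^\star)=0$. Let $\theta=\theta_0$ in the causal case and $\theta=\theta_1$ in the general case. There is a learner that attains expected error at most $\varepsilon$ with

$$n=\big\lceil C\,d\,\varepsilon^{-1-\theta}\Lambda^{4+\theta}\big\rceil$$

episodes, of which at most $\varepsilon n$ are guided in expectation.

*Proof.* Use the support tracker, with

$$\vartheta=\theta+1/\Lambda,\qquad \xi=c/\Lambda,\qquad \tau=(\xi\varepsilon/2)^\vartheta.$$

A correct target is almost surely not alive at a failed unguided rollout, so (3) holds with $\eta=0$. We construct plans with $\zeta=\tau^{1/\vartheta}/\xi=\varepsilon/2$. For this tracker, $Y$ is the $p_x$-weight of the policies still alive at the end of the episode.

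*Causal case.* For small $c$ we have $\vartheta/(1+\vartheta)\ge\delta+3\xi$. Since $P$ is known, the learner can follow the strategy of Lemma 1 and hand over at the first hard node. It then sets

$$X_\pi=\mathbf 1\{L_\pi(o)=0\}-\delta.\tag{5}$$

This is a test by Assumption 2. Causal guidance is itself a strategy, so (1) with $\psi(y)=1-y$ gives

$$\mathbb E\,\mathbb E_{p_x}X_\pi=\mathbb E(1-Y)-\delta\ge\frac{\vartheta}{1+\vartheta}-\xi-\delta\ge2\xi.$$

The expected payoff at a hard node is thus at least $S(x)\ge\tau$. Lemma 1 gives $\mathbb EU\ge\tau(1-\zeta)$.

*General case.* Set $u=\delta^\vartheta$ and $\psi(y)=\min(1,u/y)$, with $\psi(0)=1$. Then $\varphi=\psi(Y)$ satisfies (2), and

$$\int_0^1\psi(t^\vartheta)\,dt=\delta+u+\delta^\vartheta\Big(\int_\delta^1t^{-\vartheta}\,dt-1\Big).$$

The last term vanishes at $\vartheta=\theta_1$ and has positive derivative there. So it is at least $4\xi$ when $c$ is small.

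We have $f_\pi\ge\varphi$ almost surely under $P_\pi(\cdot\mid h)$. At a hard node, apply (1) to each policy and average over $p_x$. This gives $v(x)\ge u+\delta+3\xi$, and Lemma 4 supplies the plan.

In both cases, Lemma 3 gives the result once $n\ge8d/(\xi^4\tau\varepsilon)$. Finally, $1/\tau\le C\Lambda^\theta\varepsilon^{-\theta}$. ∎

The proof uses Assumption 2 one episode at a time. The guidance may therefore change adaptively during training.

**Theorem 2 (Matching lower bounds).** Consider any one of the following settings:

1. known environment and causal guidance, with $\theta=\theta_0$;
2. known environment and arbitrary guidance, with $\theta=\theta_1$;
3. unknown environment and causal guidance, with $\theta=\theta_1$.

Let $d\ge C\Lambda^3$. Suppose a learner uses $n$ episodes, at most $m$ of them guided in expectation. Suppose it has expected error at most $\varepsilon$ on all instances of the setting that satisfy Assumptions 1 and 2, have $\operatorname{err}(\pi^\star)=0$, and have horizon at most $C\Lambda^2$. Then

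$$n\ge\frac{c\,d\,\varepsilon^{-1-\theta}}{\Lambda^3}.$$

If also $d\ge C\log n$, then

$$m\ge\frac{c\,d\,\varepsilon^{-\theta}}{\Lambda^3+\log n}.$$

*Proof.* Let $K=\lceil\Lambda\rceil$. For a large constant $C_0$, choose $\vartheta\in[\theta-2C_0/K,\ \theta-C_0/K]$ so that $s=(1-1/K)^{1/\vartheta}$ is rational. Let $H$ be the largest integer with $s^H\ge8\varepsilon$. Then

$$H=O(\Lambda^2),\qquad s^H\le16\varepsilon,\qquad \gamma:=(1-1/K)^H=s^{\vartheta H}\le C\varepsilon^\theta.\tag{6}$$

*The task.* The question $j$ is uniform on $[D]$. It has a secret $(x^j,y^j)\in[K]^H\times[N]$, where $D$ and $N$ are chosen below. For up to $H$ turns the agent names a symbol $a_t\in[K]$. After each turn, the environment ends the episode with probability $1-s$, and the reward is then $1$.

An episode that survives all $H$ turns is *long*, and has one final action in $[N]$. It succeeds exactly when $a_t\ne x^j_t$ for all $t\le H$ and the final action is $y^j$.

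The target picks $a_t$ uniformly from $[K]\setminus\{x_t^j\}$. Its final action is $y^j$ if all forbidden symbols were avoided, and $1$ otherwise. It has error zero. The class of all such policies has log-size at most $D(H\log K+\log N)$.

*The guidance.* Guidance names uniform symbols and uses the target's rule for the final action. To bound its bias, temporarily remove the cap $H$, padding $x^j$ arbitrarily. Let $J$ be the number of turns from the hand-over until the environment ends the episode. Under the target, $\Pr(J=i)=r_i:=s^{i-1}-s^i$. Give $J$ a law $(g_i)$ under the guidance.

The overlap of the two laws of $J$ and the symbols, that is, one minus their total variation, is

$$\sum_{i\ge1}\min(r_i,\ g_is^{\vartheta i}).$$

Restoring the cap and the final action applies the same map to both laws, which cannot reduce the overlap.

In setting 1 take $g_i=r_i$, which is causal. For large $C_0$ the overlap is

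$$\sum_ir_is^{\vartheta i}\ge s^\vartheta\int_0^1t^\vartheta\,dt=\frac{1-1/K}{1+\vartheta}\ge1-\delta.\tag{7}$$

In setting 2, let $k$ be the least integer with $s^k\le\delta$. Take $g_i=r_is^{-\vartheta i}$ for $i\le k$, and put the remaining mass on $k+1$. This is possible because

$$\sum_{i\le k}g_i\le s^{-\vartheta}\int_{s\delta}^1t^{-\vartheta}\,dt\le1+O(1/K)-cC_0/K\le1.$$

Here the constants in $O(\cdot)$ and $c$ are uniform over $\vartheta\in[\theta/2,\theta]$, so they do not depend on $C_0$. The overlap is at least $\sum_{i\le k}r_i\ge1-\delta$.

In both settings the guidance has $\Pr(J>i)\le s^i$ for all $i$. So each episode is long with probability at most $s^H$, whatever the learner does.

*What the learner can discover.* Draw the secrets independently and uniformly. Charge $1$ for a guided long episode and $1/N$ for an unguided long episode. Let $Q_j$ be the total training charge on question $j$, and let $Q=\sum_jQ_j$. Call a long episode a *hit* if it avoids the forbidden symbols and either is guided or ends with $y^j$.

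Append one evaluation episode of the output policy, conditioned to be long and to have question $j$. This conditioning is independent of the training and the secrets.

Compare the real run with a null run that uses the same randomness. In the null run, every long episode on $j$ has reward $0$, and the guided ones have final action $1$. The two runs agree until the first hit on $j$, including the actions that make it a hit. The null run is independent of $(x^j,y^j)$. Given the null run, each of its long episodes on $j$ is a hit with probability $\gamma$ times its charge.

Success in the evaluation episode requires a hit. If $Q_j\le1/(4\gamma)$, the first hit then occurs within cumulative charge $1/(4\gamma)+1$. A union bound, with $\gamma\le1/4$, gives

$$\Pr(\text{success}\mid j,\text{long})\le\Pr\Big(Q_j>\frac1{4\gamma}\Big)+\frac12\le4\gamma\,\mathbb EQ_j+\frac12.$$

If $\mathbb EQ\le D/(16\gamma)$, averaging over $j$ shows that the expected error is at least $s^H/4\ge2\varepsilon$. So error below $2\varepsilon$ requires

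$$\frac{D}{16\gamma}<\mathbb EQ\le\min(16\varepsilon n,\ m+n/N).$$

Take $D=\lfloor d/(H\log K+\log N)\rfloor$ and use (6). The choice $N=1$ gives the bound on $n$, and $N=n$ gives the bound on $m$.

*Setting 3.* We make the guidance of setting 2 causal by hiding information in the environment. Attach a tag in $[M]$ to each symbol, where $sM$ is an integer. At each history, a fixed set of $sM$ tags continues the episode, and the other tags end it. Draw these sets independently and uniformly. Also attach a random identifier to the question, from a range so large that two of the $n+1$ episodes share one with probability at most $\varepsilon/2$.

The target uses uniform tags. The guidance draws $J$ from $(g_i)$ and realises it with uniform continuing tags followed by a uniform ending tag. In each fixed environment this is a policy. Given $J$ and the symbols, the tags have the same law under target and guidance, so the bias bound is unchanged.

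Unless an identifier repeats, the run can be coupled with one in which the hidden sets are redrawn for every episode. In that run, each tag chosen by the learner ends the episode independently with probability $1-s$, and the guidance's tags are independent uniform noise. This is setting 2. The two errors differ by at most $\varepsilon/2$, so the same bounds follow. ∎

For the bound on $n$ in setting 1, the guidance is simply the uniform policy. Access to its probabilities, or to its actions at additional histories, would not help.

**Theorem 3 (Imperfect targets).**

(a) Fix $\vartheta>\theta_0$. In the general case, suppose Assumptions 1 and 2 hold and $\operatorname{err}(\pi^\star)\le\varepsilon^{1+\vartheta}/C$. Then $\lceil d\varepsilon^{-C}\rceil$ episodes suffice for expected error at most $\varepsilon$.

(b) In the causal case, for every $N$ there is a family of instances satisfying Assumption 2, with $|\Pi|=N$ and $\operatorname{err}(\pi^\star)\le C\varepsilon^{1+\theta_0}$, on which expected error at most $\varepsilon$ requires $n+1\ge cN/\Lambda^2$.

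Since $1/(1+\theta_0)=1-\delta$, a target of error $\eta$ leads to a worst-case floor of $\eta^{1-\delta\pm o(1)}$ for polynomial budgets.

*Proof of (a).* Define $\xi$ by $\vartheta/(1+\vartheta)=\delta+7\xi$, and let $\tau=(\xi\varepsilon/3)^\vartheta$. An imperfect target can be alive at failed rollouts, so we track truncated likelihood ratios instead of supports.

*The tracker.* A node stores the history $h$, a vector $\rho$, a prefix $h_0$ called the *anchor*, and the number $k$ of times the anchor has been moved. Its score is $F=e^{-\xi k}S$. Initially $\rho\equiv1$, $h_0=q$ and $k=0$. Let $\rho^0,S^0,p^0$ denote the values at the anchor. Call the policies in $I=\{\pi:\rho_\pi>0\}$ *active*.

The only decision is whether to move the anchor to $h$. After this decision, define for each action $a$

$$Z_\pi=\frac{L_\pi(ha\mid h_0)}{\mathbb E_{\pi'\sim p^0}L_{\pi'}(ha\mid h_0)},\qquad I_a=\{\pi\in I:\ 0<Z_\pi\le\xi^{-2}\}.$$

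If $\mathbb E_{p^0}[Z_\pi\mathbf 1_{I_a}]<\xi$, replace $I_a$ by the empty set. Put $\sigma_\pi(a)=\pi(a\mid h)\mathbf 1_{I_a}(\pi)$ and

$$S'=\sum_a\mathbb E_w[\rho_\pi\sigma_\pi(a)],\qquad \nu(a)=\frac{\mathbb E_w[\rho_\pi\sigma_\pi(a)]}{S'}.$$

Draw $a\sim\nu$ and update $\rho'_\pi=\rho_\pi\sigma_\pi(a)/\nu(a)$. If $S'=0$, set $\rho'=0$ and act by a fixed arbitrary rule from then on.

Whichever action is drawn, $\mathbb E_w\rho'_\pi=S'\le S$. The score thus changes only on decision edges, so this is a scored tree.

*Bounded ratios.* Let $L_\nu$ be the product of the probabilities $\nu(a)$. While the anchor stays fixed, induction gives

$$\rho_\pi=\rho^0_\pi\,\mathbf 1_I(\pi)\frac{L_\pi(h\mid h_0)}{L_\nu(h\mid h_0)},\qquad 
\frac S{S^0}=\frac{\mathbb E_{p^0}[\mathbf 1_IL_\pi(h\mid h_0)]}{L_\nu(h\mid h_0)}.\tag{8}$$

For active $\pi$, it follows that

$$\frac{\rho_\pi}{\rho_\pi^0}=\frac S{S^0}\cdot\frac{Z_\pi}{\mathbb E_{p^0}[\mathbf 1_IZ]}\le\xi^{-3}.$$

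If $F\ge\tau$, then $k\le\xi^{-1}\log(1/\tau)$. We may therefore take $B=\xi^{-3-3\log(1/\tau)/\xi}=\varepsilon^{-O(1)}$.

*Hard nodes.* Use the tests with $\varphi=0$ and $u=0$. Then $v(x)$ is the probability that $Z_\pi(o)>1/\xi$ when $\pi\sim p_x$ finishes the episode. At a hard node $x$, consider the strategy that moves the anchor now and never again. Summing (8) over rollouts shows that $\mathbb E[S(\text{leaf})/S(x)]$ is the probability that $\pi\sim p_x$ remains active along its own rollout.

That policy can become inactive in two ways.

- *Its ratio exceeds $\xi^{-2}$.* Under its own rollout law, $1/Z_\pi$ is a nonnegative supermartingale. After such a crossing, Markov's inequality bounds the conditional probability of $Z_\pi(o)\le1/\xi$ by $\xi$. So a crossing has probability at most $v(x)+\xi$.
- *The set $I_a$ is emptied.* The first time this happens is determined by the history. At that time, the posterior probability that $\pi$ lies in the discarded set is $\mathbb E_{p_x}[Z_\pi\mathbf 1_{I_a}]<\xi$. So this way has probability at most $\xi$.

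Since $Y=e^{-\xi}S(\text{leaf})/S(x)$, we get $\mathbb E(1-Y)\le v(x)+3\xi$. Hardness gives $\mathbb E(1-Y)\ge\delta+6\xi$. Hence (4) holds, and Lemma 4 yields a plan with $\zeta=\varepsilon/3$.

Under each deterministic strategy, the actions follow a policy $\nu$, and $\rho_{\pi^\star}\le L_{\pi^\star}/L_\nu$. A change of measure gives (3) with $\eta=\operatorname{err}(\pi^\star)$. By Lemma 3, the error is at most $\varepsilon$ when $\eta\le\tau\varepsilon/6$ and $n\ge12Bd/(\xi^4\tau\varepsilon)$.

*Proof of (b).* Take $K,s,H,\gamma$ from setting 1 of Theorem 2. There is one question, and the actions are $\{0\}\cup[N]$. As before, each of up to $H$ turns ends the episode successfully with probability $1-s$. An episode that survives all $H$ turns succeeds exactly when a secret $y\in[N]$ was played at some turn.

At each turn the target plays $y$ with probability $1/K$ and plays $0$ otherwise. Its error is $s^H\gamma\le C\varepsilon^{1+\theta_0}$. The guidance always plays $0$, and has bias at most $\delta$ by (7).

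Draw $y$ uniformly and condition the evaluation episode to be long. The null run, in which all long episodes fail, is independent of $y$. It contains at most $(n+1)H$ guesses, and agrees with the real run until $y$ is played. If $(n+1)H\le N/2$, the expected error is therefore at least $s^H/2\ge4\varepsilon$. ∎

**Corollary 1 (Guided fraction and single-turn tasks).** Suppose the target is correct.

(a) In the range of Theorem 2, up to logarithmic factors, both the minimax error after $n$ episodes and the smallest guided fraction that attains it equal $(d/n)^{1/(1+\theta)}$. In the causal case this is $(d/n)^{1-\delta}$.

(b) If a rollout consists of a question and one response, then $O(d/\varepsilon)$ episodes suffice for every $\delta<1$.

*Proof.* Part (a) combines Theorems 1 and 2. For (b), use the support tracker with $\tau=(1-\delta)/2$ and $\xi=\tau/2$. If some response keeps the score at least $\tau$, play it. Otherwise hand over and use test (5), for which $\mathbb E_wX_\pi\ge1-\tau-\delta=2\xi$. Lemma 3 then applies with $\zeta=\eta=0$. ∎

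### 4.4 Discussion

**Consequence 1 (When guidance helps).** Without guidance, finding one correct response among $|\Pi|$ candidates can take order $e^d$ episodes. Guidance with any fixed bias below $1$ makes the cost linear in $d$. It leaves no error floor if the target is correct.

**Consequence 2 (What bias costs).** Bias sets the power of $1/\varepsilon$ in the worst-case number of episodes:

| $\delta$ | Single turn | Multi-turn, causal case | Multi-turn, general case |
|---|---|---|---|
| $1/4$ | $1$ | $4/3$ | $3/2$ |
| $1/e$ | $1$ | $\approx1.58$ | $2$ |
| $1/2$ | $1$ | $2$ | $3$ |

The last two columns differ because guidance in the general case can steer around difficult episodes using information that the learner lacks.

**Consequence 3 (How much guidance to use).** Up to logarithms, the guided fraction that is necessary and sufficient equals the error being sought. It decays as $n^{-1/(1+\theta)}$, so more biased guidance must be withdrawn more slowly.

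## 5 Conclusion

We determined the minimax exponents of guided multi-turn RL for every bias $\delta\in(0,1)$, for both total and guided episodes. We also determined the floor exponent for imperfect targets.

The results are statistical. Our learners enumerate the class and solve problems over the history tree, and the protocol does not allow resets to saved states. For imperfect targets, we have not optimised the degree of the polynomial budget. Finally, the lower bound with exponent $\theta_1$ uses guidance that depends on where it was invoked, as a freshly generated hint does. For a single fixed teacher policy in an unknown environment, our theorems place the exponent between $\theta_0$ and $\theta_1$, and its exact value remains open.

## References

- Agrawal, P., et al. (2026). Off-Context GRPO: Learning to reason on hard problems using privileged information. arXiv:2607.19313.
- Bojarski, B., Sbordone, C., and Wik, I. (1992). The Muckenhoupt class $A_1(\mathbb R)$. *Studia Mathematica*.
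- Cesa-Bianchi, N., and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Devroye, L., and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Foster, D., Block, A., and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.
- Ji, Y., et al. (2026). Learning agentic policy from action guidance. arXiv:2605.12004.
- John, F., and Nirenberg, L. (1961). On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*.
- Joshi, N., et al. (2025). Learning to answer from correct demonstrations. arXiv:2510.15464.
- Lattimore, T., and György, A. (2021). Mirror descent and the information ratio. *COLT*.
- Lee, D., Gil, H., and Kang, S. (2026). The price of noise in online imitation learning. arXiv:2612.38141.
- Liu, H., Wei, C.-Y., and Zimmert, J. (2026). Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844.
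- Rajaraman, N., et al. (2026). Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325.
- Rohatgi, D., et al. (2025). Computational-statistical tradeoffs at the next-token prediction barrier. *COLT*.
- Ross, S., and Bagnell, J. A. (2014). Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979.
- Sriraman, V., Liu, P., Hsu, D., and Block, A. (2026). Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923.
- Torres, S., Almeida, G., Adams, C., and Rocha, C. (2026). When does external guidance help LLM reasoning? A bias-variance theory of guidance-augmented GRPO. arXiv:2610.06861.
- von Stengel, B. (1996). Efficient computation of behavior strategies. *Games and Economic Behavior*.
- Xia, Y., et al. (2026). Learning to hint for reinforcement learning. arXiv:2604.00698.
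- Yan, J., et al. (2025). Learning to reason under off-policy guidance. *NeurIPS*.
- Zhou, R., et al. (2025). ExPO: Unlocking hard reasoning with self-explanation-guided reinforcement learning. *NeurIPS*.
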